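# A Trained Least-Squares Reconstruction Model Determines Its Own Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with the L2 loss to recover $x$ from $y=Ax$ outputs the posterior mean. For a single operator $A$, this says nothing about the posterior variance. We prove that the situation changes when the model also takes $A$ as an input. With at least two measurements, the posterior mean determines the prior, and hence every posterior statistic, unless it is given by tangency to uncountably many ellipsoids (Theorem 2.1). For smooth priors we characterize the exceptions exactly. We also prove a local version, which needs only arbitrarily small perturbations of one operator and allows additive noise of unknown law (Theorem 2.2). It includes a Tweedie-type formula for the score that holds even without noise. Finally, we show that every non-elliptical Gaussian mixture is determined, and we construct exceptional priors whose posterior means are nonlinear.

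## 1 Introduction

Xie, Wu, Dong and Li [2022] study trained models through the fact that an optimal model minimizes the conditional risk. Two of their applications point in opposite directions. In Gaussian denoising, the L2 model is tied to the score of the data by Tweedie's formula, so it encodes the data distribution. In super-resolution there is no noise and no such formula. There they obtain the uncertainty from a second network, and compare it with samples from a generative model. This raises a question: does the first network already determine the uncertainty?

For a fixed operator it does not. If $m=\mathbb E[x\mid Ax]$, replacing $x$ by $m+c(x-m)$ leaves the measurement and the posterior mean unchanged, and multiplies the posterior variance by $c^2$. Reconstruction models are often trained over many operators, however, with the operator as an input. The answer is then unclear. On one hand, the model describes many projections of the same prior. On the other hand, it never reports how likely any input is, and all elliptical priors with the same center and shape produce the same model.

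We show that the answer is yes, apart from an obstruction that is always built from ellipsoids.

Our main contributions are: (1) we prove that the posterior mean under noiseless linear measurements determines the prior and the posterior variance outside an ellipsoidal class, which we characterize exactly for smooth priors; (2) we prove a local version with unknown additive noise, together with explicit identities for the score and the variance; (3) we settle the question for all finite Gaussian mixtures, and show that the exceptional class is strictly larger than the elliptical one.

Section 2 states the theorems and relates them to existing methods. Section 3 works out two families of priors. Related works and the conclusion are in Sections 4 and 5. The proofs are in Appendix A.

## 2 Theory

### 2.1 Notation

The image is $x\in\mathbb R^d$, with $\mathbb E|x|^2<\infty$. The measurement is $y=Ax+\varepsilon\in\mathbb R^k$. The noise $\varepsilon$ is independent of $x$, its law does not depend on $A$, and it may be zero.

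**Table 1: The quantities attached to an operator $A$.**

| Symbol | Meaning |
|---|---|
| $R(A,y)$ | density of $y$ |
| $m(A,y)$ | posterior mean $\mathbb E[x\mid y]$ |
| $C(A,y)$ | posterior covariance |
| $V_j=C_{jj}$ | posterior variance of pixel $j$ |

Let $A$ be drawn independently of $(x,\varepsilon)$, with a positive density on an open set of matrices. The conditional risk minimizer for
$$\min_f\ \mathbb E\,\|f(A,y)-x\|_2^2$$
is then $m$ on that set. By the *trained model* we mean this function. Neither the training data nor the law of $y$ is assumed to be available.

### 2.2 Understanding What a Model Trained over All Operators Determines

In this section $\varepsilon=0$ and $2\le k\le d-1$. For a nonempty open convex set $\Omega\subseteq\mathbb R^d$, let $\mathcal P(\Omega)$ be the set of probability densities that are continuous and positive on $\Omega$, vanish outside it, and are bounded by a multiple of $(1+|x|)^{-d-3}$. Every log-concave density belongs to such a class.

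A *fiber* is an affine subspace $L=\{x:Ax=y\}$ that meets $\Omega$, where $A$ has rank $k$. The posterior mean is the centroid of the prior on the fiber, so we also write it as $m(L)$.

An *ellipsoid* is a convex body $K$ with support function
$$h(\xi)=a\cdot\xi+\sqrt{\xi^\top Q\xi},\qquad Q\succ0 .$$
A fiber is *tangent* to $K$ if it meets $K$ but not its interior. We call an ellipsoid $K\subset\Omega$ a **caustic** of the prior if, for every fiber $L$ tangent to $K$, the posterior mean $m(L)$ is the point of contact. This is a property of the trained model alone.

A **band** is a family of ellipsoids $K_c$, indexed by an open interval, such that $a(c)$ and $Q(c)$ are smooth and $\partial_ch_c(\xi)>0$ for all $\xi\neq0$.

**Theorem 2.1.** *Let $2\le k\le d-1$ and $p\in\mathcal P(\Omega)$.*

*(a) Suppose that $p$ has at most countably many caustics. If $q\in\mathcal P(\Omega)$ has the same posterior mean as $p$ on every fiber, then $q=p$.*

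*(b) With no assumption on caustics, if $q\in\mathcal P(\Omega)$ has the same posterior mean as $p$ on every fiber, and also the same $V_j$ for one pixel $j$, then $q=p$.*

*(c) Let $p$ be a positive Schwartz density on $\mathbb R^d$. There is a different positive Schwartz density with the same posterior mean on every fiber if and only if $p$ has a band of caustics.*

The proof is in Appendices A.1–A.4. The idea is to rotate a fiber about its own posterior mean. This motion is determined by the trained model, and it preserves the likelihood ratio between any two priors that share the model. The ratio is therefore constant on the orbits of the motion. We show that all but countably many orbits consist of the fibers tangent to an ellipsoid.

#### 2.2.1 Uncertainty Estimation

By (b), the trained model determines the pixel-wise variance exactly when it determines the prior. By (a), it determines both unless it has uncountably many caustics. Outside that case, the variance network of Adler and Öktem [2018] and Xie et al. [2022] adds no information to a mean network trained over all operators. The same holds for skewness and every other posterior statistic.

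#### 2.2.2 Checking a Generative Model

Xie et al. compare the posterior means and variances of a generative model with those of their regression networks. Suppose that the generative model and the data have priors in the same class $\mathcal P(\Omega)$. By (b), exact agreement over all operators proves that the generative prior is correct. Under the hypothesis of (a), agreement of the means is enough.

### 2.3 Score and Variance from Small Perturbations of One Operator

Now let $k\ge2$ and allow any noise. A pair of laws for $(x,\varepsilon)$ is *smooth near $A_0$* if $R>0$ and $R,m,C$ are $C^\infty$ on $\mathcal U\times\mathbb R^k$ for some neighborhood $\mathcal U$ of $A_0$. This holds for a positive Schwartz prior with arbitrary noise when $A_0$ has rank $k$. It also holds for nondegenerate Gaussian noise and any prior with finite moments of all orders, including priors on manifolds.

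For each pixel $j$, define a vector $b^j$ and a skew-symmetric matrix $W^j$ from the trained model:
$$b^j_i=\frac{\partial m_j}{\partial A_{ij}}+m_j\frac{\partial m_j}{\partial y_i},\qquad W^j_{il}=\frac{\partial b^j_i}{\partial y_l}-\frac{\partial b^j_l}{\partial y_i}.$$

Call pixel $j$ *degenerate at $A_0$* if, at $A=A_0$, one of the following holds:

- $RV_j$ is constant on a nonempty open subset of $\mathbb R^k$;
- on the boundary of some ellipsoid in $\mathbb R^k$, $RV_j$ is constant and $m_j$ agrees with an affine function.

**Theorem 2.2.** *Let $k\ge2$, and consider a pair of laws that is smooth near $A_0$.*

*(a) The following identities hold:*
$$\sum_j\big(|b^j|^2I-b^j(b^j)^\top\big)\,\nabla_y\log R=\sum_jW^jb^j, \tag{1}$$
$$\nabla_y(RV_j)=-R\,b^j. \tag{2}$$
*The matrix in (1) is invertible wherever two of the vectors $b^j$ are linearly independent.*

*(b) Suppose that pixel $j$ is not degenerate at $A_0$. Let a second smooth pair have the same $m_j$ for all $A$ near $A_0$ that differ from $A_0$ only in column $j$. Then it has the same $R$ and the same $V_j$ at $A_0$.*

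*(c) Suppose in addition that the two pairs have the same $m$ for all $A$ near $A_0$, and that both priors satisfy $\mathbb E e^{\delta|x|}<\infty$ for some $\delta>0$. Then they have the same prior and the same noise law.*

The proof is in Appendix A.5.

#### 2.3.1 Noise2Score without a Noise Model

Noise2Score [Kim and Ye, 2021] converts a score into a posterior mean, using a known family of noise laws. Equation (1) converts the posterior mean into the score. It uses two derivatives of the model at one point and nothing about the noise. If its matrix is invertible on a dense set, integration and normalization give $R$. Then (2) gives $RV_j$ as the unique integrable potential of $-Rb^j$.

For an example, take $d=4$, $k=2$, $\varepsilon=0$ and $A_0x=(x_1,x_2)$. Let $(x_1,x_2)$ be standard Gaussian. Given these, let $x_3$ and $x_4$ be independent centered Gaussians with variances $2+\sin x_1$ and $1$.

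At $A_0$ the model outputs $(y,0,0)$, exactly as for a standard Gaussian prior. Nevertheless,
$$b^3=(2+\sin y_1)\,y-(\cos y_1,0),\qquad b^4=y,$$
so (1) determines the score wherever $y_2\cos y_1\ne0$. Pixel 3 is not degenerate: $(2+\sin y_1)e^{-|y|^2/2}$ is constant on no ellipse, because $\log(2+\sin y_1)$ is not algebraic on any interval.

### 2.4 Summary

Theorem 2.1 uses all operators. Its uniqueness statements need no differentiability, and for smooth priors it gives a necessary and sufficient condition. Theorem 2.2 uses a neighborhood of one operator and allows unknown noise. In both, the information about uncertainty lies in how the model depends on the operator.

## 3 Two Verification Tasks

A prior $p(x)=g\big((x-a)^\top Q^{-1}(x-a)\big)$ is called *elliptical*. Its noiseless posterior mean is
$$m(A,y)=a+QA^\top(AQA^\top)^{-1}(y-Aa),$$
whatever $g$ is, so it is never determined. We now ask whether there are other exceptions. Throughout this section $\varepsilon=0$ and $2\le k\le d-1$.

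### 3.1 Gaussian Mixtures

**Corollary 3.1.** *A finite mixture of nondegenerate Gaussians is determined within $\mathcal P(\mathbb R^d)$ by its posterior mean, unless all its components have the same mean and proportional covariances. In that case it is elliptical and is not determined.*

The proof is in Appendix A.6. In this family, the trained model determines its own uncertainty precisely when it is not affine in $y$ for some operator.

### 3.2 Exceptional Priors with Nonlinear Posterior Means

This simple rule fails for general priors.

**Proposition 3.2.** *Let $a(c)\in\mathbb R^d$ and the symmetric matrix $Z(c)$ be smooth functions of $c>0$ supported in $[1,2]$. For all small $s$, the ellipsoids with centers $sa(c)$ and matrices $c^2I+sZ(c)$ form a band of caustics of a positive Schwartz prior. Unless they are all balls centered at the origin, its posterior mean is not affine in $y$ for some operator.*

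The proof is in Appendix A.7. By Theorem 2.1(c), these priors are not determined. The exceptional class in that theorem therefore cannot be replaced by the elliptical priors.

## 4 Related Works

Tweedie's formula [Efron, 2011] and its extensions [Raphan and Simoncelli, 2011] relate the posterior mean to the measurement density when the noise law is known. Manor and Michaeli [2024] compute higher posterior moments from derivatives of a Gaussian denoiser. These identities differentiate in $y$ and rely on the noise. By the example in Section 1, no such identity can give the variance in the null space of a fixed operator.

Work on learning from incomplete data, surveyed by Tachella and Davies [2026], identifies the prior from the laws of the measurements. Those laws are not given here. Eliasof, Liò and Schönlieb [2027] perturb the measurement of a variational solver and identify the curvature of its regularizer on a subspace. We perturb the operator and identify the data distribution.

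Hardin [1982] and Eaton [1986] characterize elliptical and spherical laws by linearity of conditional means. Bryc [1988] studies when a rotation-invariant law is determined by a conditional moment. To our knowledge, uniqueness for a general nonlinear conditional mean has not been treated.

Several ingredients of our proofs are classical. Lemma A.1 is a weighted form of Dupin's theorem [1822] on floating bodies. That lemma and the scalar case of (2) also appear as the derivatives of value at risk in Gouriéroux, Laurent and Scaillet [2000]. What we add is the use of the compatibility conditions that arise when $k\ge2$.

The closest geometric result we know is due to Boman [2021]. He shows that a symmetric convex body is an ellipsoid if its tangent hyperplanes support the Radon transform of a nonzero compactly supported distribution. Lemma A.4 superposes transforms of this kind. In Proposition A.3 no convex body is given in advance. The word caustic is borrowed from the theory of billiards.

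## 5 Conclusion

A least-squares reconstruction model that takes the operator as an input determines the prior and its own uncertainty, apart from an ellipsoidal obstruction that we have characterized for smooth priors. Under a nondegeneracy condition on one pixel, small perturbations of one operator suffice, even with unknown noise.

These results concern exact conditional risk minimizers, and we make no claim about stability under training error. Conditional means given most low-dimensional projections can be nearly linear [Hall and Li, 1993], which suggests that stable recovery will require $k$ to be large.

## A Proofs

In A.1–A.4, put $n=d-k$ and $M_p(S)=\int_Sp$ for an affine subspace $S$. If $S$ meets $\Omega$, then $S\cap\partial\Omega$ is null in $S$. By dominated convergence, moments of $p$ of order at most two over such subspaces, or over their halves, vary continuously with the subspace or half.

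### A.1 Rotating a Fiber about Its Posterior Mean

Let $P$ be an affine $(n+1)$-plane meeting $\Omega$, identified isometrically with $\mathbb R^{n+1}$. For $\theta\ne0$ and an affine function $w$, put
$$L(\theta,t)=\{x\in P:\theta\cdot x=t\},\qquad F^p_w(\theta,t)=\int_{P\cap\{\theta\cdot x<t\}}wp .$$
On the open set where $L=L(\theta,t)$ meets $\Omega$,
$$\partial_tF^p_w=\frac1{|\theta|}\int_Lwp,\qquad \nabla_\theta F^p_w=-\frac1{|\theta|}\int_Lx\,wp. \tag{3}$$
These formulas hold in the sense of distributions by Fubini's theorem. Their right sides are continuous, so $F_w^p$ is $C^1$ there.

For $0<\alpha<1$, define $t_\alpha(\theta)$ by $F^p_1(\theta,t_\alpha(\theta))=\alpha M_p(P)$. Put $L_\alpha(\theta)=L(\theta,t_\alpha(\theta))$. Since $\Omega$ is convex, these are exactly the fibers contained in $P$.

**Lemma A.1.** *The function $t_\alpha(\theta)$ is $C^1$, and $\nabla_\theta t_\alpha=m(L_\alpha(\theta))$.*

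*Proof.* Apply the implicit function theorem and (3). ∎

Consider the equivalence relation on fibers generated by $L_\alpha(\theta)\sim L_\alpha(\theta')$, for all $P,\alpha,\theta,\theta'$. We call its classes *orbits*.

**Lemma A.2.** *If $q\in\mathcal P(\Omega)$ has the same posterior mean as $p$, then $H=M_q/M_p$ is constant on each orbit.*

*Proof.* Keep $t_\alpha$ as defined by $p$. By (3) and Lemma A.1,
$$\nabla_\theta\big[F^q_1(\theta,t_\alpha(\theta))\big]=|\theta|^{-1}M_q(L)\,\big(m_p(L)-m_q(L)\big)=0 .$$
Since $\mathbb R^{n+1}\setminus\{0\}$ is connected, the bracket depends only on $\alpha$. Its derivative in $\alpha$ is $M_p(P)H(L_\alpha(\theta))$, which is therefore independent of $\theta$. ∎

### A.2 The Structure of Orbits

**Proposition A.3.** *With at most countably many exceptions, each orbit is the set of all fibers tangent to a caustic.*

*Proof.* **Step 1: shadows.** Let $N$ be an $n$-dimensional linear subspace and $\pi_N$ the orthogonal projection onto $N^\perp$. Identify the fibers $y+N$ with the points $y$ of the *shadow* $\Omega_N=\pi_N\Omega$. This open convex set has dimension $k$. It carries the continuous positive probability density $R_N(y)=M_p(y+N)$.

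We use two kinds of maps, both of which preserve orbits.

*Reflections.* For a unit vector $v\in N^\perp$, let $\tau_v:\Omega_N\to\Omega_N$ exchange the quantiles $\alpha$ and $1-\alpha$ of $R_N$ on each line parallel to $v$. This is the map $L_\alpha(v)\mapsto L_\alpha(-v)$. It is continuous in $(v,y)$. It preserves the measure with density $R_N$ on each such line, and hence on each affine subspace containing the direction $v$.

*Transfers.* Suppose that $\dim(N+N')=n+1$. Choose unit normals $\theta,\theta'$ to $N,N'$ inside $N+N'$. In each plane $P$ parallel to $N+N'$, send $L_\alpha(\theta)$ to $L_\alpha(\theta')$. This defines a homeomorphism $T:\Omega_N\to\Omega_{N'}$. It carries $R_N\,dy$ to $R_{N'}\,dy$, since both become $M_p(P)\,dP\,d\alpha$ in the coordinates $(P,\alpha)$. It also preserves $\xi\cdot y$ whenever $\xi\perp N+N'$.

By exchanging basis vectors, any two $n$-dimensional subspaces of a vector space are joined by a chain of such pairs within that space. So every orbit $\mathcal O$ has a nonempty trace $\mathcal O_N$ in every shadow. Any two fibers of an orbit are related by finitely many reflections and transfers.

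Call $\mathcal O$ *thin* if $\mathcal O_N$ has empty interior. This does not depend on $N$. Only countably many orbits are not thin.

**Step 2: convexity.** Fix $N$. A *leaf* is a class of points of $\Omega_N$ under the group generated by the reflections.

Leaves are connected. Indeed, $\{\tau_vy:|v|=1\}$ is connected because $k\ge2$. It also contains $y$: reversing $v$ changes the quantile of $y$ from $\alpha$ to $1-\alpha$, so that quantile equals $1/2$ for some $v$.

For $y\ne z$, let $w(y,z)$ be the $R_N$-mass of the ray from $y$ pointing away from $z$. Put
$$\Delta(y,z)=w(y,z)-w(z,y),$$
and write $y\prec z$ if $\Delta(y,z)>0$. This means that, on their common line, the quantile of $y$ is closer to $1/2$ than the quantile of $z$.

The function $\Delta$ is continuous, and it vanishes exactly when a reflection exchanges $y$ and $z$. By connectedness, it has constant nonzero sign on the product of two different leaves.

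Let $O$ be a leaf with empty interior. We claim that
$$\text{any two distinct points of $O$ are exchanged by a reflection.} \tag{4}$$
Otherwise $z\prec y$ for some $y,z\in O$. The open set $\{u:z\prec u\prec y\}$ is nonempty, since it contains the points of the segment $(z,y)$ near $y$. By the constancy of signs it lies in $O$, a contradiction.

Suppose that $O$ has more than one point. Let $I$ be the open set of points $u\notin O$ with $u\prec O$. By (4), for every $y\in O$,
$$O=\{\tau_vy:|v|=1\},\qquad K(O):=O\cup I=\bigcup_{|v|=1}[y,\tau_vy].$$
Thus $I\neq\emptyset$, and $K(O)$ is compact and star-shaped about every point of $O$. The star centers of a set form a convex set, so $K(O)=\operatorname{conv}O$. Each line through $y\in O$ meets $K(O)$ in a segment with endpoint $y$. Hence $K(O)$ is a strictly convex body with boundary $O$ and interior $I$.

If $O$ is one point, put $K(O)=O$. That point is the median of every line through it, so no point precedes it.

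If $O'\prec O$ are leaves with empty interior, it follows that $K(O')\subset\operatorname{int}K(O)$. Therefore the mass $\beta(O)=\int_{K(O)}R_N$ determines $O$ among such leaves of $\Omega_N$.

**Step 3: a thin orbit has one leaf in each shadow.** Let $\mathcal O$ be thin. Its leaves in $\Omega_N$ are the connected components of $\mathcal O_N$. To see this, let $O'\prec O$ be two of them. The nonempty open set $\operatorname{int}K(O)\setminus K(O')$ contains a point $u\notin\mathcal O_N$. Then $\Delta(\cdot,u)$ does not vanish on $\mathcal O_N$, and it has opposite signs on $O'$ and $O$.

A transfer $T$ therefore maps each leaf $O\subset\mathcal O_N$ onto a leaf. It maps $K(O)$ onto $K(TO)$, because $K(O)$ is the union of $O$ and those components of its complement that are relatively compact in the shadow. So $T$ preserves $\beta$.

It follows that all leaves of $\mathcal O$ have the same value $\beta(\mathcal O)$. Hence each $\mathcal O_N$ is a single leaf, and we write $K_N=K(\mathcal O_N)$. Different thin orbits have different values of $\beta$.

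A subset of $\mathbb R$ has only countably many isolated points. After discarding countably many more orbits, we may assume that $\beta(\mathcal O)>0$ is the limit of a strictly monotone sequence of positive values $\beta(\mathcal O^r)$.

**Step 4: plane sections are ellipses.** Let $\Pi\subset N^\perp$ be an affine $2$-plane meeting $\operatorname{int}K_N$, and put $\Gamma=\Pi\cap\partial K_N$. Let $S_r$ be the nonempty open part of $\Pi$ lying strictly between the nested surfaces $\partial K_N$ and $\partial K^r_N$.

The region between these surfaces is a union of leaves. So the probability measure on $S_r$ with density proportional to $R_N$ is invariant under all $\tau_v$ with $v$ parallel to $\Pi$.

If the bodies $K^r_N$ decrease, their intersection is $K_N$. If they increase, their interiors exhaust $\operatorname{int}K_N$. Both statements follow from convexity, positivity of $R_N$ and convergence of the masses. A weak subsequential limit of our measures is therefore a probability measure $\sigma$ on $\Gamma$, invariant under the same reflections.

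By (4), these reflections act transitively on $\Gamma$. Hence $\sigma$ has full support and no atoms. Choose a homeomorphism $\gamma:\mathbb R/\mathbb Z\to\Gamma$ that carries Lebesgue measure to $\sigma$.

Each $\tau_v$ exchanges the endpoints of the chords parallel to $v$, so it reverses the orientation of $\Gamma$. Since it preserves $\sigma$, it has the form $\gamma(a)\mapsto\gamma(c_v-a)$. Consequently, two chords $\gamma(a)\gamma(b)$ and $\gamma(a')\gamma(b')$ are parallel whenever $a+b=a'+b'$.

Put $z_i=\gamma(i/2^r)$ with $r\ge3$. No three of these points are collinear, and the hexagon
$$z_{i+1}\,z_{i+2}\,z_{i+5}\,z_i\,z_{i+3}\,z_{i+4}$$
has parallel opposite sides. The converse of Pascal's theorem says that the vertices of a hexagon lie on a conic if its three pairs of opposite sides meet in collinear points. Here they meet on the line at infinity, so any six consecutive $z_i$ lie on a conic.

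Five points, no three collinear, determine a unique nondegenerate conic. Hence all the $z_i$ lie on one conic, and it is the same for all $r$. By continuity it contains the closed curve $\Gamma$, so $\Gamma$ is an ellipse.

**Step 5: the caustic.** Let $o$ be the midpoint of a longest chord of $K_N$. Every plane section containing that chord is an ellipse centered at $o$, so $K_N$ is symmetric about $o$. The norm with unit ball $K_N-o$ is Euclidean on every plane, so it satisfies the parallelogram law. By the Jordan–von Neumann theorem, $K_N$ is an ellipsoid.

For $\xi\ne0$, choose $N\subset\xi^\perp$ and set $h(\xi)=\max_{y\in K_N}\xi\cdot y$. Transfers within $\xi^\perp$ show that this does not depend on $N$. Since $k\ge2$, any two vectors lie in a common $N^\perp$, where $h$ is the support function of an ellipsoid. So the odd part of $h$ is linear, and its even part is a norm satisfying the parallelogram law. Thus $h$ is the support function of an ellipsoid $K$ with $\pi_NK=K_N$ for all $N$. The orbit $\mathcal O$ consists of all $n$-planes tangent to $K$.

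Let $L\in\mathcal O$. Choose an $(n+1)$-plane $P\supset L$ meeting $\operatorname{int}K$, and let $h_P$ be the support function of $K\cap P$ in $P$. Write $L=L_\alpha(\theta_0)$ with $t_\alpha(\theta_0)=h_P(\theta_0)$.

Every $L_\alpha(\theta)$ is tangent to $K\cap P$, so $t_\alpha(\theta)$ is one of the two distinct numbers $h_P(\theta)$ and $-h_P(-\theta)$. By continuity $t_\alpha=h_P$. Lemma A.1 gives $m(L)=\nabla h_P(\theta_0)$, which is the point of contact. In particular $\partial K\subset\Omega$, and $K$ is a caustic. ∎

### A.3 Proof of Theorem 2.1(a) and (b)

(a) Suppose that $q\ne p$. By the Cramér–Wold theorem, their projections onto some $N^\perp$ differ. Both projections are probability densities, so the continuous function $H$ is nonconstant on the connected set $\Omega_N$. It therefore takes uncountably many values. By Lemma A.2 there are uncountably many orbits, and by Proposition A.3 there are uncountably many caustics.

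(b) Let $P$ be an $(n+1)$-plane meeting $\Omega$ on which $x_j$ is nonconstant. In coordinates on $P$, write $x_j=u\cdot x+\text{const}$. Put $\theta_s=\theta_0+su$, with $\theta_0$ not parallel to $u$. For $\rho\in\{p,q\}$ define
$$Z_\rho(s,\alpha)=F^\rho_{x_j}\big(\theta_s,t_\alpha(\theta_s)\big).$$
With $L=L_\alpha(\theta_s)$, equation (3) and Lemma A.1 give
$$\partial_sZ_\rho=-\frac{M_\rho(L)V_j(L)}{|\theta_s|},\qquad \partial_\alpha Z_\rho=\frac{M_\rho(L)\,m_j(L)}{|\theta_s|}\,\partial_\alpha t_\alpha .$$

By Lemma A.2, $H(L)$ is a function $H(\alpha)$. Put $X_\rho(\alpha)=Z_\rho(1,\alpha)-Z_\rho(0,\alpha)$. The two formulas yield
$$X_p<0,\qquad X_q=HX_p,\qquad X_q'=HX_p' .$$
Thus $H=X_q/X_p$ has derivative zero, and $H$ is constant on the fibers in $P$.

If $x_j$ is nonconstant on $N$, this applies to every line in $\Omega_N$. So $H$ is constant on $\Omega_N$, and the constant is $1$. Such subspaces $N$ are dense. The characteristic functions of $p$ and $q$ therefore agree on a dense set, and $p=q$. ∎

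### A.4 Proof of Theorem 2.1(c)

**Necessity.** Let $q\ne p$ be a positive Schwartz density with the same posterior mean. Then $H$ is smooth on each shadow, and the transfers are diffeomorphisms. Choose $N$ such that $H$ is nonconstant on $\Omega_N$.

Call $c$ *good* if it is not the value of $H$ on an exceptional orbit of Proposition A.3. By Sard's theorem, $H|_{\Omega_N}$ attains a good regular value $c_0$. Its level set contains the boundary $\Gamma_{c_0}$ of an ellipsoid. Since $\Gamma_{c_0}$ is compact and $\nabla H\ne0$ on it, it extends to a smooth family of compact connected hypersurfaces $\Gamma_c$, for $c$ near $c_0$. Each is a component of $\{H=c\}$ on which $\nabla H\ne0$.

For good $c$, Proposition A.3 gives a caustic $K_c$ with $\partial(\pi_NK_c)\subset\Gamma_c$. Both are compact connected hypersurfaces, so they coincide. For each $N'$, fix a composition $T$ of transfers from $N$ to $N'$. Then
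$$\partial(\pi_{N'}K_c)=T\Gamma_c,\qquad h_c(\xi)=\max_{y\in T\Gamma_c}\xi\cdot y\quad(\xi\perp N'). \tag{5}$$

The right sides are continuous in $c$, and good values are dense. So the family $K_c$ extends continuously to all $c$ near $c_0$, and (5) persists. The limits are nondegenerate ellipsoids, since no $T\Gamma_c$ lies in a hyperplane. They are caustics because $m$ is continuous.

The maximum in (5) is unique and nondegenerate. By the implicit function theorem $h_c(\xi)$ is smooth in $c$, with $\partial_ch_c(\xi)=\pm|\xi|/|\nabla H|\ne0$. Finitely many values of $h_c$ determine $a(c)$ and $Q(c)$ by polarization, so these are smooth. The sign of $\partial_ch_c(\xi)$ is constant by connectedness. After reversing $c$ if necessary, we have a band.

**Sufficiency** rests on the following construction.

**Lemma A.4.** *Let $(K_c)_{c\in I}$ be any band and let $\varphi\in C_c^\infty(I)$ be real and nonzero. There is a nonzero real $u\in C_c^\infty(\mathbb R^d)$ with $\int u=\int\varphi$ such that, for every affine $n$-plane $L$:*

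- *if $L$ is tangent to some $K_c$ at $x_L$, then $\int_Lxu=x_L\int_Lu$;*
- *otherwise, $\int_Lu=0$ and $\int_Lxu=0$.*

*Proof.* Let $\omega$ be uniform on $S^{k-1}$ and define $J$ by $J(|\eta|)=\mathbb Ee^{i\eta\cdot\omega}$. It extends to an even entire function of exponential type. Hence
$$\psi(\xi)=\int\varphi(c)\,e^{i\xi\cdot a(c)}\,J\Big(\sqrt{\xi^\top Q(c)\xi}\Big)\,dc$$
is entire of exponential type.

Let $A$ have orthonormal rows. Put $B(c)=AQ(c)A^\top$ and
$$y(c,\omega)=Aa(c)+B^{1/2}\omega,\qquad x(c,\omega)=a(c)+QA^\top B^{-1/2}\omega .$$
The plane $\{Ax=y(c,\omega)\}$ touches $K_c$ at $x(c,\omega)$.

The map $(c,\omega)\mapsto y$ is a diffeomorphism onto an open set. It is injective because the ellipsoids are strictly nested. Its $\omega$-derivatives span the tangent space of $\partial(AK_c)$, and its $c$-derivative has component $\partial_ch_c(A^\top\eta)>0$ along the unit outer normal $\eta$.

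The image of $\varphi(c)\,dc\,d\omega$ therefore has a nonzero density $S_A\in C_c^\infty(\mathbb R^k)$, which depends smoothly on $A$. Using $i\,\mathbb E[\omega e^{i\zeta\cdot\omega}]=J'(|\zeta|)\zeta/|\zeta|$ with $\zeta=B^{1/2}\eta$, we get
$$\psi(A^\top\eta)=\int e^{i\eta\cdot y}S_A\,dy,\qquad \nabla\psi(A^\top\eta)=i\int e^{i\eta\cdot y}\,x(c,\omega)\,S_A\,dy. \tag{6}$$

The matrices $A$ form a compact set, so the first identity shows that $\psi$ decreases faster than every power on $\mathbb R^d$. By the Paley–Wiener theorem, an entire function of exponential type that is square integrable on $\mathbb R^d$ is the Fourier transform of a compactly supported function $u$. Here $u$ is smooth by the rapid decrease, and real because $\psi(-\xi)=\overline{\psi(\xi)}$.

Finally $\int u=\psi(0)=\int\varphi$. Inverting (6) in $\eta$ gives $\int_{Ax=y}u=S_A(y)$ and $\int_{Ax=y}xu=x(c,\omega)S_A(y)$. ∎

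If $p$ has a band of caustics, apply the lemma with $\int\varphi=0$. For small $s\ne0$, the function $p+su$ is a different positive Schwartz density with the same posterior mean. ∎

### A.5 Proof of Theorem 2.2

Write $\partial_i=\partial/\partial y_i$.

**(a)** For a test function $\chi$ and $w\in\{1,x_j\}$, we have $\partial_{A_{ij}}\mathbb E[w\chi(y)]=\mathbb E[wx_j\,\partial_i\chi(y)]$. Hence
$$\partial_{A_{ij}}R=-\partial_i(Rm_j),\qquad \partial_{A_{ij}}(Rm_j)=-\partial_i\big(R(m_j^2+V_j)\big). \tag{7}$$
Subtracting $m_j$ times the first equation from the second gives (2).

Thus $Rb^j$ is a gradient. With $s=\nabla_y\log R$, the vanishing of its curl reads
$$W^j=s\,(b^j)^\top-b^js^\top .$$
Multiply by $b^j$ and sum over $j$ to get (1). Each matrix in the sum is positive semidefinite, with kernel $\mathbb Rb^j$ when $b^j\ne0$. This gives the invertibility statement.

**(b)** Let $t\in\mathbb R^k$ be the perturbation of column $j$. Write $f=m_j$, $b=b^j$ and $D_i=\partial_{t_i}+f\partial_i$. Then
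$$b_i=D_if,\qquad [D_i,D_l]=b_i\partial_l-b_l\partial_i. \tag{8}$$
Let $\tilde R$ be the density for the second pair, and put $H=\tilde R/R$ and $\nu=\nabla_yH$. By (7), both densities satisfy $D_i\log R=-\partial_if$. Therefore
$$D_iH=0,\qquad D_i\nu_l=-\nu_i\,\partial_lf. \tag{9}$$
Suppose that $H(0,\cdot)$ is not constant and that $RV_j$ is not constant on any open set at $t=0$. We will find an ellipsoid that makes pixel $j$ degenerate.

*Choosing a level surface.* Near a point with $\nu\ne0$, a smooth function whose $y$-gradient is everywhere parallel to $\nu$ is a smooth function of $(t,H)$. Applying (8) to $H$ gives $b=\lambda\nu$ there, for a scalar function $\lambda$. By (2), $RV_j$ is locally a function of $(t,H)$. Differentiating in $y$ shows that $R\lambda$ is too, say $R\lambda=\kappa(t,H)$.

At $t=0$ there is a nonempty open set where $\nu\ne0$ and $b\ne0$. Its image under $H$ is open. By Sard's theorem and the coarea formula, this image contains a regular value $c$ with
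$$\int_{H=c}\frac{R}{|\nu|}\,dS<\infty .$$
Let $\Gamma$ be a component of $\{H(0,\cdot)=c\}$ containing a point with $b\ne0$. Both $RV_j$ and $R\lambda$ are locally constant, hence constant, on $\Gamma$. So $b\ne0$ on all of $\Gamma$. Since $R/|\nu|=|R\lambda|/|b|$,
$$\int_\Gamma\frac{dS}{|b|}<\infty. \tag{10}$$

*The surface is a quadric.* Work near any point of $\{0\}\times\Gamma$. Define
$$g(t,c)=-\tfrac13\nabla_t\log|\kappa(t,c)|,$$
and evaluate it at $c=H$. From $\lambda=\kappa/R$ we get $D_i\lambda=\lambda(\partial_if-3g_i)$. With (9), this gives
$$D_ib_l=(\partial_if-3g_i)\,b_l-b_i\,\partial_lf .$$
Applying (8) to $f$ gives $D_ib_l-D_lb_i=b_i\partial_lf-b_l\partial_if$. Comparing the two formulas,
$$(\partial_if-g_i)\,b_l=(\partial_lf-g_l)\,b_i .$$
So the $y$-gradient of $f-g(t,H)\cdot y$ is parallel to $\nu$, and locally
$$f=g_0(t,H)+g(t,H)\cdot y .$$
Apply $D_i$ and use $D_iH=0$:
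$$b_i=\partial_{t_i}g_0+g_0g_i+\sum_l\big(\partial_{t_i}g_l+g_ig_l\big)y_l .$$
The matrix in this formula is symmetric, because $g$ is a gradient in $t$.

On $\Gamma$ the coefficients are constant. So, locally on $\Gamma$, $f$ is affine and $b=\nabla\Phi$ for a polynomial $\Phi$ of degree at most two. Since $b$ is normal to $\Gamma$, we may take $\Phi=0$ there.

In particular $\Gamma$ is a connected real-analytic hypersurface on which $f$ and $b$ are analytic. By analytic continuation, one $\Phi$ and one affine function serve on all of $\Gamma$. The set $\Gamma$ is closed, and it is open in $\{\Phi=0\}$ because $\nabla\Phi\ne0$ on it. Thus it is a component of this quadric.

*The quadric is an ellipsoid.* First, $|\nabla\Phi|$ is bounded below on $\Gamma$. This is clear if the affine map $\nabla\Phi$ has no zero. Otherwise, translate so that $\Phi=\frac12y^\top Sy-c_1$. Then $c_1\ne0$, since for $c_1=0$ the zero set is connected and contains a critical point. The equation $y^\top Sy=2c_1$ now bounds $|Sy|$ from below.

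The Hessian of $\Phi$ is constant. So, by the implicit function theorem, every unit ball centered on $\Gamma$ contains a piece of $\Gamma$ of area at least a fixed positive constant. If $\Gamma$ were unbounded, connectedness would give a point of $\Gamma$ with $|y|=3r$ for every large integer $r$. Since $|b|=O(1+|y|)$ on $\Gamma$, the integral in (10) would then dominate a multiple of the harmonic series.

So $\Gamma$ is bounded. By the classification of quadrics, it is the boundary of an ellipsoid. On it, $RV_j$ is constant and $m_j$ is affine, contradicting nondegeneracy.

Hence $H(0,\cdot)$ is constant, and so equal to $1$. By (2), the functions $RV_j$ of the two pairs differ by a constant. Both are integrable, so they agree.

**(c)** Work in a box of matrices around $A_0$, and change one entry $A_{ij}$ at a time. By (7), the flow of $\partial_{A_{ij}}+m_j\partial_i$ preserves $H$ and transports $R\,dy$ wherever it is defined.

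Start the flow from a point drawn from $R$. Over a parameter interval of length $\ell$, the expected distance traveled in $y$ before any blow-up is at most $\ell\,\mathbb E|x_j|$. So almost every trajectory exists on the whole interval. The identity $H\equiv1$ therefore spreads from $A_0$ to the whole box.

Let $\phi,\tilde\phi$ be the characteristic functions of the priors, and $\phi_\varepsilon,\tilde\phi_\varepsilon$ those of the noises. We have shown that
$$\phi(A^\top\eta)\,\phi_\varepsilon(\eta)=\tilde\phi(A^\top\eta)\,\tilde\phi_\varepsilon(\eta)$$
for all $A$ in the box. Fix a small $\eta\ne0$, so that the noise factors are nonzero. As $A$ varies, $A^\top\eta$ fills an open set, on which $\phi$ is a constant multiple of $\tilde\phi$. Both functions are real-analytic and equal $1$ at the origin, so $\phi=\tilde\phi$. Since $\phi(A_0^\top\eta)\ne0$ for a dense set of $\eta$, also $\phi_\varepsilon=\tilde\phi_\varepsilon$. ∎

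### A.6 Proof of Corollary 3.1

Let $p=\sum_jw_j\mathcal N(\mu_j,\Sigma_j)$, with positive weights and distinct components. Suppose that $p$ has a caustic. After an affine change of variables, it is the unit ball. By Theorem 2.1(a), it suffices to show that every $\mu_j$ is zero and every $\Sigma_j$ is scalar.

Let $A$ have orthonormal rows spanning a subspace $E$, and put $B_j=A\Sigma_jA^\top$. The caustic condition says that, for $|y|=1$,
$$\sum_jw_j\,\mathcal N(y;A\mu_j,B_j)\,\ell_j(y)=0,\qquad \ell_j(y)=\mu_j+\Sigma_jA^\top B_j^{-1}(y-A\mu_j)-A^\top y. \tag{11}$$

Say that $j$ and $l$ are *tied at $E$* if their Gaussian factors are proportional on the unit sphere. This means that, for some $\lambda$,
$$B_j^{-1}-B_l^{-1}=\lambda I,\qquad B_j^{-1}A\mu_j=B_l^{-1}A\mu_l. \tag{12}$$

The sum in (11) vanishes separately over each class of tied components. To see this, restrict to a great circle on which untied factors remain non-proportional; such circles are dense. The exponents become Laurent polynomials in $z=e^{i\vartheta}$. Exponentials of Laurent polynomials with nonconstant pairwise differences are linearly independent over $\mathbb C(z)$, which proves the claim.

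Now group together the components that are tied at every $E$. Condition (12) is analytic in $E$, so these groups are exactly the tie classes for a dense set of $E$. By continuity, the sum over each group vanishes for every $E$.

Suppose that $\Sigma_j$ is not scalar and that $l$ is in the group of $j$. Choose orthonormal eigenvectors $v_1,\dots,v_{k+1}$ of $\Sigma_j$ such that the last two have different eigenvalues. Let the rows of $A$ be $v_1,\dots,v_{k-1}$ and $v(s)=v_k\cos s+v_{k+1}\sin s$.

Then $B_j$ is diagonal, and by (12) so is $B_l$. Their first diagonal entries show that $\lambda$ does not depend on $s$. Their last entries give
$$g_l-g_j=\lambda g_jg_l,\qquad\text{where } g_j(s)=v(s)^\top\Sigma_jv(s).$$
Both $g_j$ and $g_l$ are positive trigonometric polynomials of degree at most one in $2s$. Since $g_j$ is nonconstant, the equation forces $g_l$ to be nonconstant. Comparing degrees gives $\lambda=0$.

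Hence $v_1^\top(\Sigma_j-\Sigma_l)v_1=0$. In (12), $B_j-B_l$ is definite unless $\lambda=0$. So $B_j=B_l$ for every $E$ containing $v_1$. Since $k\ge2$, every vector lies in such an $E$, and $\Sigma_j=\Sigma_l$. Then (12) gives $\mu_j=\mu_l$, so $l=j$.

Thus $j$ is alone in its group, and $\ell_j=0$ for every $E$. The linear part of this identity says that every $k$-dimensional subspace is invariant under $\Sigma_j$. This is impossible, since $\Sigma_j$ is not scalar and $k<d$.

Therefore $\Sigma_j=\sigma_j^2I$ for all $j$. Within a group, (12) gives $\mu_j=\sigma_j^2z$ for a common vector $z$, and then $\ell_j=\sigma_j^2(I-A^\top A)z$. A positive combination of these vectors vanishes for every $A$, so $z=0$. ∎

### A.7 Proof of Proposition 3.2

Let $p_0$ be the standard Gaussian density on $\mathbb R^d$. Choose $\varphi\in C_c^\infty(0,\infty)$ that agrees on $[1,2]$ with the density of the norm of a standard Gaussian vector in $\mathbb R^k$.

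For small $s$, the given ellipsoids $K^s_c$ form a band. Let $u_s$ be the function constructed from this band and $\varphi$ in Lemma A.4, and put
$$p_s=p_0-u_0+u_s .$$

The Fourier transforms of the $u_s$ have uniformly bounded exponential type, so the $u_s$ are supported in a common compact set. The densities $S_A$ converge in $C^\infty$ as $s\to0$, uniformly in $A$. By (6), $u_s\to u_0$ uniformly. Hence $p_s$ is a positive Schwartz density for small $s$.

Let $A$ have orthonormal rows. For $c\in[1,2]$, the fibers tangent to $K_c^s$ have $1\le|y|\le2$. On these fibers, $p_0$ and $u_0$ have the same mass and the same first moment, by the choice of $\varphi$. So the posterior mean of $p_s$ is the point of contact with $K_c^s$.

On all other fibers, $u_s$ and $u_0$ have the same mass and first moment. The posterior mean there is $A^\top y$. For $y\ne0$, this is the point of contact with the unchanged ball of radius $|y|$. Thus every $K_c^s$ is a caustic.

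Finally, suppose that the posterior mean is affine in $y$ for every $A$. It equals $A^\top y$ for $|y|<1$, and hence everywhere. Every tangent fiber then touches $K_c^s$ at its point nearest the origin. So all normals of $\partial K_c^s$ are radial, and $K_c^s$ is a ball centered at the origin. ∎
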